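# Twin-Shattering and the Sample Complexity of Real-Valued Functions at Every Noise Level

Claude

*Autonomous unpublished manuscript*

We study how many random examples are needed to learn a real-valued function to a given absolute error when its values are observed with additive noise. We determine this number for every class of $[0,1]$-valued functions and every log-concave noise distribution, up to logarithmic factors, a constant factor in the accuracy, and the additive cost of learning one value. The answer combines the Hellinger distance between translates of the noise with a combinatorial quantity, the twin-shattering function, which has one scale for errors and another for the precision of the labels. The constants are absolute, and the logarithmic factors do not grow as the noise vanishes. The result therefore covers both the range in which many labels must be averaged and the range in which a single label can identify the target. We also relate the twin-shattering function to the fat-shattering function, which decides learnability but does not determine the sample complexity.

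## 1. INTRODUCTION

In the model of Bartlett, Long, and Williamson [8], a learner receives noisy values of an unknown function at random points and must approximate it in mean absolute error. The function belongs to a known class, and the distribution of the points is arbitrary. They showed that, for suitable noise, a class is learnable exactly when the fat-shattering function of Kearns and Schapire [17] is finite. Their bounds on the number of examples are far apart. For accuracy $\varepsilon$, the lower bound is about $\operatorname{fat}(65\varepsilon)$ and the upper bound is about $\operatorname{fat}(c\varepsilon^2)/\varepsilon^4$. The lower bound also becomes trivial when the noise is very small. They showed that it must, since the low-order digits of one function value can name the function. This left open how the number of examples depends on the class, the accuracy, and the noise together.

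In this paper, we answer that question for all classes and all log-concave noise distributions. These include gaussian and uniform noise, the two examples of [8]. With the qualifications stated in Theorem 5, the sample complexity is

$$\sup_{\gamma\ge\varepsilon}\ \frac{\gamma}{\varepsilon}\cdot\frac{\operatorname{tw}_F(\gamma,\alpha)}{H(\gamma)}.$$

Here $\operatorname{tw}_F(\gamma,\alpha)$ counts the points at which functions in $F$ can differ by about $\gamma$ while agreeing to precision $\alpha$ at the other points. The precision is set by the noise level and the accuracy. The factor $1/H(\gamma)$ is the number of labels needed to detect a shift of size $\gamma$. The factor $\gamma/\varepsilon$ appears because errors of size $\gamma$ can be tolerated on a set of probability $\varepsilon/\gamma$.

The lower bound is an argument in the style of Assouad [5]. Our main contribution is the upper bound, which shows that this obstruction is the only one. Its proof has two steps. First, we show that the behavior of the target at each scale has a short description, and that the noisy labels themselves supply the leading digits of this description. This removes the dependence on $\log(1/\sigma)$, where $\sigma^2$ is the noise variance. Second, we show that if the error is large, then one more label carries substantial information about one of these descriptions. The difficulty is that rare large errors can imitate frequent small ones. Treating the scales one after another would lose a constant factor at each, and hence a power of $1/\varepsilon$ in all. We avoid this by chaining from small scales to large ones, within overlapping blocks of scales fitted to the noise.

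Several lines of earlier work bear on the question. Bounds in terms of the fat-shattering function have been sharpened repeatedly, mainly for agnostic learning and uniform convergence [2, 7, 1, 4]. No such bound can be tight for every class in the present model (see Section 6). Metric entropy determines minimax rates when the input distribution is fixed and the loss is comparable to the Hellinger distance [9, 24]. For squared error there are matching bounds for convex classes [19, 21], and in the worst case over classes with a given polynomial entropy [22]. Irregular noise has been studied for Hölder classes [16]. Without noise, Simon [23] gave a necessary condition for learnability, and Attias, Hanneke, Kalavasis, Karbasi, and Velegkas [6] characterized it by a scaled one-inclusion dimension. Our definition is modelled on that dimension and on the pseudo-cubes of multiclass learning [12, 10]. We know of no published result that gives matching bounds for every class in the model of [8], even for gaussian noise of unit variance.

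Section 2 gives the definitions and states the main result. Sections 3 and 4 prove the lower and upper bounds. Section 5 compares twin-shattering with fat-shattering, and Section 6 gives examples and open problems.

## 2. DEFINITIONS AND MAIN RESULT

Throughout, $F$ is a nonempty class of functions from a set $X$ to $[0,1]$. As in [8], we ignore computation and assume that the maps we consider, including those that select prediction rules, are measurable. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Entropy and mutual information $I(\cdot\,;\cdot)$ use natural logarithms. We write $\mathbf E[Z;A]$ for the expectation of $Z1_A$.

For distributions $\mu$ and $\nu$, let $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. This quantity is subadditive over products and is at most the Kullback–Leibler divergence. Every event $A$ satisfies $|\mu(A)-\nu(A)|\le d_H(\mu,\nu)$. The Cauchy–Schwarz inequality gives

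$$|\mathbf E_\mu Z-\mathbf E_\nu Z|^2\le 2\,d_H^2(\mu,\nu)\,(\mathbf E_\mu Z^2+\mathbf E_\nu Z^2).\tag{1}$$

We often apply (1) to the joint distribution of two random variables and the product of their marginals. In that case $d_H^2$ is at most their mutual information.

### Noise Distributions

**DEFINITION 1.** A **log-concave noise distribution** is a distribution $D$ on $\mathbb R$ with mean zero and a density $p$ whose logarithm is concave (the value $-\infty$ is allowed). We denote its variance by $\sigma^2$. Its **Hellinger function** is

$$H(u)=\int\Big(\sqrt{p(y)}-\sqrt{p(y-u)}\Big)^2dy.$$

**EXAMPLE.** For gaussian noise, $H(u)=2-2e^{-u^2/(8\sigma^2)}$. For uniform noise, $H(u)=\min(2,|u|/(\sqrt3\,\sigma))$. For centered gamma noise with a fixed shape parameter $\kappa\in(1,2)$, $H(u)$ is of order $\min(1,|u/\sigma|^\kappa)$ (see [15]).

We use the standard bound $p\le1/\sigma$ [18, Lemma 5.5]. The next lemma shows that gaussian and uniform noise are the extreme cases.

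**LEMMA 2.** *The function $H$ is even and is nondecreasing on $[0,\infty)$. It satisfies $H(ku)\le k^2H(u)$ for positive integers $k$, and*

$$\frac{u^2}{u^2+4\sigma^2}\le H(u)\le2\min\Big(1,\frac{|u|}\sigma\Big).$$

*Proof.* The integral $\int\sqrt{p(y)p(y-u)}\,dy$ is even in $u$. As a convolution of log-concave functions it is log-concave, so it is nonincreasing in $|u|$. The bound on $H(ku)$ is the triangle inequality. The lower bound is (1) with $Z(y)=y-u/2$. Finally, $p$ is unimodal and at most $1/\sigma$, so

$$H(u)\le\int|p(y)-p(y-u)|\,dy\le2\min(1,|u|/\sigma).\qquad∎\tag{2}$$

### The Learning Problem

An example is a pair $(x,f(x)+\eta)$, where $x$ has distribution $P$, the target $f$ is in $F$, and $\eta$ has distribution $D$ and is independent of $x$. The error of a hypothesis $h$ is $\mathbf{er}_{P,f}(h)=\int|h-f|\,dP$. A learning algorithm may be randomized and may depend on $F$, $D$, and the required accuracy and confidence. It may not depend on $P$.

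**DEFINITION 3.** The **sample complexity** $m_{F,D}(\varepsilon,\delta)$ is the least $m$ for which some algorithm, given $m$ independent examples, returns $h$ with $\Pr(\mathbf{er}_{P,f}(h)\ge\varepsilon)<\delta$ for all $P$ and all $f\in F$. It is infinite if there is no such $m$.

**DEFINITION 4.** Let $\gamma>0$, $\alpha\ge0$, and $x_1,\dots,x_d\in X$. Two functions $f$ and $g$ are **twins at $i$** if

$$\gamma\le|f(x_i)-g(x_i)|\le16\gamma\qquad\text{and}\qquad\sum_{j\ne i}|f(x_j)-g(x_j)|\le\alpha.$$

The points are **$(\gamma,\alpha)$-shattered** by $F$ if there is a nonempty finite list of functions from $F$, with repetitions allowed, such that for each $i$ at least a quarter of the entries can be arranged in disjoint pairs of twins at $i$. The **twin-shattering function** $\operatorname{tw}_F(\gamma,\alpha)$ is the supremum of the lengths of such sequences of points, and is $0$ if there are none.

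For instance, a cube of side $\gamma$ in the restriction of $F$ to $d$ points shows that $\operatorname{tw}_F(\gamma,0)\ge d$. Because the gap at $x_i$ is bounded above as well as below, $\operatorname{tw}_F$ need not be monotone in $\gamma$.

We can now state the characterization.

**THEOREM 5.** *There is an absolute constant $C$ for which the following holds. Let $F$ be any class of $[0,1]$-valued functions, let $D$ be any log-concave noise distribution, and let $0<\varepsilon\le1/4$. Put $\alpha=\sigma\varepsilon^2/(1+\sigma^2)$ and*

$$S=\sup_{\varepsilon\le\gamma\le1}\frac{\gamma\,\operatorname{tw}_F(\gamma,\alpha)}{\varepsilon H(\gamma)},\qquad\lambda=\ln\frac{(2+S)(1+\sigma)}{\varepsilon}.$$

*Define $S^-$ in the same way as $S$, with $\max(\operatorname{tw}_F-1,0)$ in place of $\operatorname{tw}_F$. Then, for $0<\delta<1$,*

$$m_{F,D}\Big(\frac{\varepsilon}{128},\frac1{64}\Big)\ge\frac{S^-}{C}\qquad\text{and}\qquad m_{F,D}(C\varepsilon,\delta)\le C(1+S)\,\lambda^7\ln\frac2\delta.$$

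By Lemma 2, $S-S^-\le1/\varepsilon+4\sigma^2/\varepsilon^2$. The weight $\gamma/H(\gamma)$ is of order $\gamma+\sigma^2/\gamma$ for gaussian noise, and of order $\gamma+\sigma$ for uniform noise.

## 3. LOWER BOUND

In this section, we prove the first inequality of Theorem 5. One of the shattered points is used to absorb most of the probability, which is why $\operatorname{tw}_F-1$ appears.

**THEOREM 6.** *With the notation of Theorem 5, suppose $\varepsilon\le\gamma\le1$ and $\operatorname{tw}_F(\gamma,\alpha)\ge d\ge2$. Then*

$$m_{F,D}(\varepsilon/128,\,1/64)>\frac{(d-1)\gamma}{1120\,\varepsilon H(\gamma)}.$$

*Proof.* Fix $d$ shattered points, the list, and the pairings. Twins at $i$ differ by at most $2\alpha/(d-1)$ at no fewer than half of the other points. Given an index $j$, call a pair (entry, $i$) with $i\ne j$ *good* if the entry is paired at $i$ and differs from its twin by at most $2\alpha/(d-1)$ at $x_j$. By averaging, we can choose $j$ so that at least $1/8$ of these pairs are good.

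Let $q=\varepsilon/\gamma$. Let $P$ put mass $1-q$ on $x_j$ and mass $q/(d-1)$ on each other point. Lemma 2 gives

$$qH(\gamma)\ge\frac{\varepsilon\gamma}{\gamma^2+4\sigma^2}\ge\frac{\alpha}{4\sigma}.$$

For a good pair, the squared Hellinger distance between single examples from the two twins is therefore at most

$$\frac{q}{d-1}\Big(256H(\gamma)+\frac{2\alpha}\sigma\Big)+\frac{4\alpha}{(d-1)\sigma}\le\frac{280\,qH(\gamma)}{d-1}.$$

Suppose an algorithm receives at most $(d-1)/(1120\,qH(\gamma))$ examples. Then the two sample distributions differ by at most $1/2$ on every event. No prediction at $x_i$ is at distance less than $\gamma/2$ from both twins. So the probabilities of an error of at least $\gamma/2$ at $x_i$, under the two twins, sum to at least $1/2$.

Averaging over the list, there is a target for which the expected fraction of indices $i\ne j$ with such an error is at least $1/32$. With probability at least $1/64$, this fraction is at least $1/64$. In that case the hypothesis has error at least $q\gamma/128=\varepsilon/128$. ∎

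## 4. UPPER BOUND

In this section, we prove the second inequality of Theorem 5. Lemma 7 in Section 4.1 gives short descriptions of the target. Lemma 8 in Section 4.2 collects the properties of the noise that we need. Lemma 9 in Section 4.3 bounds the error at one point by the information that a label there carries about the descriptions. Section 4.4 combines them.

### 4.1. *Short Descriptions*

The next lemma improves an approximation of accuracy $8\gamma$ to one of accuracy $\gamma$. Its proof combines leave-one-out prediction [14] with the usual conversion of a weak learner to a compression scheme [20, 13]. As with partial concepts [3], nothing is required where the given approximation fails.

Let $Q_w(y)=w\lfloor y/w\rfloor$. A **pool** is a sequence of $N\ge2$ points of $X$. We regard functions on $X$ as functions on the $N$ positions of the pool.

**LEMMA 7.** *Fix a pool, a finite class $F_0\subseteq F$, and a real function $h$ on the pool. Let $\gamma,\alpha>0$, suppose $d=\operatorname{tw}_F(\gamma,\alpha)$ is finite, and put $w=\alpha/(12d+1)$. There are an integer $\ell\lesssim d\ln N$ and a decoding map, from sequences of $\ell$ labelled positions to functions on the pool, with the following property.*

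*Suppose $f\in F_0$ and $|f-h|\le8\gamma$ on a nonempty set $T$ of positions. Then some sequence of $\ell$ positions from $T$, labelled by $Q_w\circ f$, decodes to a function $G$ with $|G-f|\le\gamma$ on $T$.*

*Proof.* Let $m=12d+1$. For an $m$-tuple $z$ of positions, consider the following finite game. An adversary chooses $f\in F_0$ with $|f-h|\le8\gamma$ on $z$, and an index $i$ is drawn uniformly. A predictor sees $i$ and the values $Q_w(f(z_j))$ for $j\ne i$. It names one of the values taken by $F_0$ at $z_i$, and loses if this is more than $\gamma$ from $f(z_i)$.

A mixed strategy of the adversary with rational probabilities is a list of functions. For each $i$, group the entries by what the predictor sees, and predict a median of the values at $z_i$ in each group. Suppose that in some group $n_+$ entries lie more than $\gamma$ above the median and $n_-$ lie more than $\gamma$ below it, with, say, $n_+\ge n_-$. Pair the $n_+$ high entries with distinct entries at or below the median. These pairs cover at least $n_++n_-$ entries. They are twins at $i$, since their gap lies in $(\gamma,16\gamma]$ and $(m-1)w\le\alpha$.

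It follows that at most $d$ indices have loss probability $1/4$ or more. The overall loss probability is thus at most $d/m+1/4\le1/3$. By continuity and the minimax theorem, some randomized predictor for $z$ has loss probability at most $1/3$ against every allowed $f$. On inputs that arise from no allowed $f$, define it arbitrarily.

Given $m-1$ labelled positions and a position $x$, insert $x$ at a uniformly random place in the tuple and apply the predictor for the resulting $m$-tuple. Now fix $f$ and $T$. If all $m$ positions are drawn independently from any one distribution on $T$, this rule is within $\gamma$ of $f(x)$ with probability at least $2/3$. By the minimax theorem again, there is a distribution on $T^{m-1}$ under which it succeeds with probability at least $2/3$ at every $x\in T$.

Draw $r=\lceil18\ln N\rceil+1$ tuples from this distribution. By Hoeffding's inequality and a union bound, for some outcome the average of the $r$ predictive distributions puts mass more than $1/2$ within $\gamma$ of $f(x)$, at every $x\in T$. The decoder returns the least median of this average, and $\ell=12dr$. ∎

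### 4.2. *Detecting Shifts of the Noise*

For each integer $k$, let $\gamma_k=2^k\sigma$. For $\Gamma>0$, let

$$b(\Gamma)=\sup\{p(y):\ \min(p(y-\Gamma),\,p(y+\Gamma))\le p(y)/2\},$$

with $\sup\varnothing=0$. This is the greatest height from which the density can halve within distance $\Gamma$. By unimodality, $b$ is nondecreasing. Define

$$a_k=\begin{cases}b(\gamma_k)&\text{if }k\le-5\\ 1/\sigma&\text{if }k\ge-4,\end{cases}\qquad J_k=\max_{l\ge k}\frac{a_l}{\gamma_l}.$$

Since $a_k$ is nondecreasing,

$$J_{k+1}\le J_k\le2J_{k+1}.\tag{3}$$

In particular, $\gamma_kJ_k$ is nondecreasing. The number $J_k$ plays the role of Fisher information at scale $\gamma_k$. Part (b) below provides a statistic that responds linearly to small shifts and has a controlled response to large ones. Interval statistics are also used to attain Hellinger rates in location estimation [11].

**LEMMA 8.** (a) *For $k\le5$, $H(\gamma_k)\le16(7-k)\gamma_k^2J_k$.*

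(b) *If $l\le5$ and $a_l>0$, there is a function $B:\mathbb R\to[0,1]$ such that $\pi(u)=\mathbf E\,B(u+\eta)$ is absolutely continuous and monotone on $[-\gamma_l,\gamma_l]$, with $|\pi'|\asymp a_l$ there, and*

$$\pi(u)\lesssim\gamma_l\,a_k\qquad\text{whenever }k\ge l\text{ and }|u|\le\gamma_k.$$

*Proof.* (a) Let $E_l=\{y:p(y)>0,\ p(y-\gamma_l)\le p(y)/2\}$. By log-concavity, $E_l$ is an initial segment of $\{p>0\}$. At least half of its mass lies within $\gamma_l$ of its right endpoint, and $p\le a_l$ on it. Hence $D(E_l)\le2\gamma_la_l$.

If $l\ge k$, $p(y)>0$, and $y\notin E_l$, log-concavity gives $p(y-\gamma_k)\ge2^{-\gamma_k/\gamma_l}p(y)$. So

$$\Big(\sqrt{p(y)}-\sqrt{p(y-\gamma_k)}\Big)_+^2\le p(y)\,(\gamma_k/\gamma_l)^2.$$

Classify $y$ by the first $l\ge k$ with $y\in E_l$. Points in no $E_l$ contribute nothing, so the integral of the left side is at most

$$D(E_k)+\sum_{l>k}D(E_l)\,(\gamma_k/\gamma_{l-1})^2\le8\gamma_k^2\sum_{l\ge k}a_l/\gamma_l.$$

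The negative part has the same bound, by reflection. The terms with $l>5$ sum to $a_5/\gamma_5$, so the last sum is at most $(7-k)J_k$.

(b) For $l\ge-4$, let $B$ rise linearly from $0$ at $-64\sigma$ to $1$ at $64\sigma$ and be constant elsewhere. Then $\pi'(u)=\Pr(|u+\eta|<64\sigma)/(128\sigma)$. The claims follow from Chebyshev's inequality and $\pi\le1\le16\gamma_l/\sigma$.

Now let $l\le-5$ and $\Gamma=\gamma_l$. After a reflection if necessary, there is a point $y_0$ with $a_l/2\le p(y_0)\le a_l$ and $p(y_0-\Gamma)\le p(y_0)/2$. Log-concavity gives $p(y_0-t)\le2^{-t/\Gamma}p(y_0)$ for $t\ge\Gamma$.

If also $p(y_0+2\Gamma)\le p(y_0)/2$, then $p\le1/(16\sigma)$ outside $[y_0-4\Gamma,y_0+8\Gamma]$. This would give $\Pr(|\eta|\le2\sigma)\le12\Gamma/\sigma+1/4\le5/8$, contradicting Chebyshev's inequality. Therefore $p\ge p(y_0)/2$ on $[y_0,y_0+2\Gamma]$.

We also need upper bounds on $p$. If $|z-y|\le t$ and $p(z)>2p(y)$, then unimodality gives $p(z)\le b(t)$. Iterating this $j$ times shows that

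$$p(z)\le2^j\,b(t)\qquad\text{if }t\ge\Gamma\text{ and }|z-y_0|\le jt.\tag{4}$$

Let $B$ be the indicator of $[y_0-3\Gamma,y_0+\Gamma]$. For almost every $u\in[-\Gamma,\Gamma]$,

$$-\pi'(u)=p(y_0+\Gamma-u)-p(y_0-3\Gamma-u)\in[a_l/8,\ 4a_l].$$

For $|u|\le\gamma_k$, the shifted interval lies within $4\gamma_k$ of $y_0$. So (4) gives $\pi(u)\le64\Gamma a_k$. ∎

### 4.3. *The Information in One Label*

Let $k_0$ be the least integer with $\gamma_{k_0}\ge8\varepsilon$. Call $k$ **fine** if $k_0\le k\le5$, and **coarse** if $k\ge\max(k_0,2)$ and $\gamma_k<1$. Either set may be empty, and they may overlap. Let $L$ be the number of fine indices.

In the next lemma, $U$ stands for the error of a current hypothesis at one point. The variables $g_k$ and $g_k'$ are the approximations to $U$ supplied by the descriptions.

**LEMMA 9.** *Let $U\in[-1,1]$, $g_k$ ($k$ fine), and $g'_k$ ($k$ coarse) be random variables. Let $Y=U+\eta$, where $\eta$ has distribution $D$ and is independent of all of them. Suppose that*

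$$|g_k-U|\le\gamma_k/8\qquad\text{whenever }|U|\le\gamma_k.$$

*Put $I_k=I(g_{k_0},\dots,g_k;Y)$, $I'_k=I(g'_k;Y)$, and $\beta_k=\Pr(|g'_k-U|>\gamma_k)$. Let $R=\mathbf E|U|$ and $R^*=\min_c\mathbf E|U-c|$. Then, for an absolute constant $C_0\ge1$,*

$$R\le C_0\Big(\varepsilon+(R-R^*)+\sum_{k\text{ coarse}}\gamma_k(\beta_k+I'_k)+L\sum_{k\text{ fine}}\frac{I_k}{\gamma_kJ_k}\Big).$$

We first fix some notation. Let $\Delta$ be the least $t\ge0$ for which $\Pr(U>t)$ and $\Pr(U<-t)$ are both at most $2/3$. As $c$ moves from $0$ to the appropriate one of $\pm\Delta$, $\mathbf E|U-c|$ decreases at rate at least $1/3$. Hence $\Delta\le3(R-R^*)$. Let $k_*$ be the least integer with $\gamma_{k_*}\ge\max(8\varepsilon,4\Delta)$, so that

$$\gamma_{k_*}\lesssim\varepsilon+(R-R^*).\tag{5}$$

Finally, let $e_k=\mathbf E[\,|U|;\ \gamma_{k-1}<|U|\le\gamma_k]$. The following lemma treats a block of consecutive scales. Its constant does not depend on the length of the block.

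**LEMMA 10.** *In the setting of Lemma 9, suppose $k_*\le j\le l\le5$ and $J_l=a_l/\gamma_l$. Then, for an absolute constant $C_1$,*

$$\sum_{k=j}^le_k\le C_1\Big(e_{j-1}+\sum_{k>l}\frac{J_k}{J_l}\,e_k+\sum_{k=j}^l\sqrt{\frac{R\,I_k}{\gamma_kJ_l}}\Big).$$

*Proof.* Write $a=a_l$, $\Gamma=\gamma_l$, and $M=\sum_{k>l}e_kJ_k/J_l$, so that $M\le R$. Take $B$ and $\pi$ from Lemma 8(b). We assume that $\pi$ increases on $[-\Gamma,\Gamma]$. In the other case, reverse the signs of the covariances below.

For $k>l$ and $\gamma_{k-1}<|u|\le\gamma_k$, we have $\pi(u)+a\Gamma\lesssim\Gamma a_k\le a\gamma_kJ_k/J_l$. Thus

$$\pi(u)\lesssim a\Gamma\ \text{ for }|u|\le\Gamma,\qquad\mathbf E[\pi(U)+a\Gamma;\ |U|>\Gamma]\lesssim aM.\tag{6}$$

If $\Pr(|U|>\Gamma)>1/6$, then (6) gives $\sum_{k=j}^le_k\le\Gamma\lesssim M$, and we are done. So assume $\Pr(|U|>\Gamma)\le1/6$.

We build an estimate of the sign of $U$, starting at the smallest scale. Let $\phi_{j-1}=0$, and for $j\le k\le l$ let

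$$\phi_k=\begin{cases}\operatorname{sign}g_k&\text{if }|g_k|>3\gamma_k/8\\ \phi_{k-1}&\text{otherwise.}\end{cases}$$

The first case can occur only if $|U|>\gamma_k/4$. It must occur if $\gamma_k/2<|U|\le\gamma_k$. When it occurs with $|U|\le\gamma_k$, it gives the sign of $U$. So $\phi=\phi_l$ equals $0$ if $|U|\le\gamma_j/4$, equals $\operatorname{sign}U$ if $\gamma_j/2<|U|\le\Gamma$, and takes one of these two values if $\gamma_j/4<|U|\le\gamma_j/2$.

First we bound the covariance of $\phi$ and $B(Y)$ from below. If $(\tilde U,\tilde\phi)$ is an independent copy of $(U,\phi)$, then

$$2\operatorname{Cov}(\phi,B(Y))=\mathbf E\big[(\phi-\tilde\phi)(\pi(U)-\pi(\tilde U))\big].$$

By (6), outcomes with $\max(|U|,|\tilde U|)>\Gamma$ contribute $O(aM)$ in absolute value. Among the other outcomes, the product is negative only if $|U|$ and $|\tilde U|$ both lie in $(\gamma_j/4,\gamma_j/2]$. These contribute $O(ae_{j-1})$ in absolute value.

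If $\gamma_j/2<U\le\Gamma$ and $-\Gamma\le\tilde U\le\gamma_j/4$, the product is at least a constant multiple of $aU$. Since $\gamma_j/4\ge\Delta$, the condition on $\tilde U$ has probability at least $1/3-1/6$. Negative values of $U$ are symmetric. Therefore, for an absolute constant $c>0$,

$$\operatorname{Cov}(\phi,B(Y))\ge ca\sum_{k=j}^le_k-O\big(a(e_{j-1}+M)\big).\tag{7}$$

Next we bound it from above. Let $Z_k=(\phi_k-\phi_{k-1})B(Y)$. Then $Z_k^2\le4B(Y)1\{\phi_k\ne\phi_{k-1}\}$, and $\Pr(|U|>\gamma_k/4)\le4R/\gamma_k$. Under the joint distribution of $(g_{k_0},\dots,g_k)$ and $Y$, (6) gives

$$\mathbf EZ_k^2\le4\,\mathbf E[\pi(U);\ |U|>\gamma_k/4]\lesssim a\Gamma R/\gamma_k+aM\lesssim a\Gamma R/\gamma_k.$$

Under the product of the marginals, $\mathbf EZ_k^2\le4\Pr(|U|>\gamma_k/4)\,\mathbf E\pi(U)$, which has the same bound. So (1) gives

$$|\operatorname{Cov}(\phi_k-\phi_{k-1},B(Y))|\lesssim\sqrt{I_k\,a\Gamma R/\gamma_k}=a\sqrt{\frac{R\,I_k}{\gamma_kJ_l}}.$$

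Summing over $k$ and comparing with (7) proves the lemma. ∎

*Proof (of Lemma 9).* We begin with a coarse index $k\ge k_*$. Write $\gamma=\gamma_k$, so that $\gamma\ge4\sigma$ and $\gamma\ge\Delta$. Let $q=\Pr(g'_k>4\gamma)$, and consider the event $\{g'_k>4\gamma,\ Y>2\gamma\}$.

By Chebyshev's inequality, this event has probability at least $\frac{15}{16}(q-\beta_k)$. Under the product of the marginals, it has probability at most $(\frac23+\frac1{16})q$. So (1) gives $q/5-\beta_k\le2\sqrt{I'_kq}$, and hence $q\lesssim\beta_k+I'_k$. Together with the symmetric argument, this shows that $\Pr(|U|>5\gamma)\lesssim\beta_k+I'_k$. Thus $e_{k+4}\lesssim\gamma_k(\beta_k+I'_k)$. Since $e_{k+4}=0$ when $\gamma_k\ge1$,

$$\sum_{k<k_*}e_k+\sum_{k>5}e_k\lesssim V,\qquad\text{where }V=\gamma_{k_*}+\sum_{k\text{ coarse}}\gamma_k(\beta_k+I'_k).\tag{8}$$

It remains to bound $W=\sum_{k=k_*}^5e_k$. Let $K=\lceil6C_1\rceil$. For each integer $i$, define the block

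$$\mathcal B_i=\{k:\ k_*\le k\le5,\ \ 2^i\le J_k<2^{i+K}\}.$$

Every $k$ between $k_*$ and $5$ lies in exactly $K$ blocks. A nonempty block is an interval $\{j,\dots,l\}$. Either $l=5$ or $J_{l+1}<J_l$, and in both cases $J_l=a_l/\gamma_l$. We apply Lemma 10 to every nonempty block and add the results. There are three kinds of terms on the right.

1. By (3), an index $j>k_*$ is the least element of at most one block. The terms $e_{j-1}$ therefore sum to at most $W+K\gamma_{k_*}$.

2. If $\mathcal B_i$ has greatest element $l<k\le5$, then $J_k<2^i\le J_l$. So the coefficients $J_k/J_l$ of $e_k$ sum to at most $2$. For $k>5$ they sum to at most $K+2$, since only $K$ blocks contain $5$.

3. Within a block, $J_l\ge2^{-K}J_k$.

Consequently,

$$KW\le C_1\Big(3W+K\gamma_{k_*}+(K+2)\sum_{k>5}e_k+K2^{K/2}\sum_{k\text{ fine}}\sqrt{\frac{R\,I_k}{\gamma_kJ_k}}\Big).$$

The choice of $K$ lets us absorb $3C_1W$ into the left side. Using (8) and the Cauchy–Schwarz inequality, we obtain

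$$R\lesssim V+\Big(R\,L\sum_{k\text{ fine}}\frac{I_k}{\gamma_kJ_k}\Big)^{1/2}.$$

Solving for $R$ and applying (5) gives the result. ∎

### 4.4. *The Upper Bound*

**THEOREM 11.** *With the notation of Theorem 5, suppose $S$ is finite. There is an algorithm that uses $O((1+S)\lambda^7)$ examples and has expected error $O(\varepsilon)$, for all $P$ and all $f\in F$.*

*Proof.* Let

$$s=\lceil(1+S)\lambda^6\rceil,\qquad\rho=\lceil C_0\ln(1/\varepsilon)\rceil,\qquad N=2s(\rho+1).$$

Then $N\lesssim(1+S)\lambda^7$ and $\ln N\lesssim\lambda$. There are $O(\lambda)$ fine and coarse indices.

For $k\ge k_0$, put $d_k=\operatorname{tw}_F(\gamma_k/8,\alpha)$ and $w_k=\alpha/(12d_k+1)$. The definition of $S$ gives $d_k\le8S\varepsilon H(\gamma_k)/\gamma_k$. By Lemmas 2 and 8(a),

$$d_k\lesssim S\varepsilon/\gamma_k\ \text{ for all }k\ge k_0,\qquad d_k\lesssim\lambda S\varepsilon\,\gamma_kJ_k\ \text{ for fine }k.\tag{9}$$

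Since $\sigma/\alpha=(1+\sigma^2)/\varepsilon^2$, we also have

$$\ln(2+\sigma/w_k)\lesssim\lambda.\tag{10}$$

We first solve a Bayesian problem. Fix a pool of $N$ points and a prior on a finite class $F_0\subseteq F$. Draw $f$ from the prior, and independently put the positions in a uniformly random order $x_1,\dots,x_N$. Let $y_t=f(x_t)+\eta_t$. Let $\mathcal H_t$ consist of the order and $y_1,\dots,y_t$.

Let $h_t$ be the pointwise least posterior median of $f$ given $\mathcal H_t$. It depends only on the first $t$ positions and their labels. By symmetry, $r_t=\mathbf E|f(x_{t'})-h_t(x_{t'})|$ is the same for all $t'>t$. Since medians minimize absolute error, $r_t$ is nonincreasing. We will show that $r_{N-1}\lesssim\varepsilon$.

*Coarse descriptions.* Let $T=\{x_1,\dots,x_{N/2}\}$. Start with $G'_k=0$ at the least $k$ with $\gamma_k\ge1$. Given $G'_k$, apply Lemma 7 with $h=G'_k$, $\gamma=\gamma_k/8$, and this $T$ to obtain $G'_{k-1}$. Choose the codes as functions of $f$ and $T$ alone. For each coarse $k$, we have $|G'_k-f|\le\gamma_k$ on $T$. By (9), $G'_k$ is determined by a fixed number $\ell_k$ of labelled positions from $T$, where

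$$\ell_k\lesssim\lambda\sum_{j>k}d_j\lesssim\lambda S\varepsilon/\gamma_k.$$

Each of these positions has entropy at most $\ln N$. Each label has the form $Q_{w_j}(f(x_t))$ with $t\le N/2$. It differs from $Q_{w_j}(y_t)$ by $w_j$ times an integer whose expected absolute value is at most $1+\sigma/w_j$. By (10), that integer has entropy $O(\lambda)$. So the conditional entropy of $G'_k$ given $\mathcal H_{N/2}$ is

$$O(\lambda\ell_k)=O(\lambda^2S\varepsilon/\gamma_k).\tag{11}$$

For fixed $f$, there are at most $N^{\ell_k}$ possibilities for $G'_k$. A function that is more than $\gamma_k$ from $f$ at $u$ positions is within $\gamma_k$ of $f$ throughout $T$ with probability at most $2^{-u}$. By a union bound, the expected number of such positions for $G'_k$ is $O(\ell_k\ln N)$. (If $\ell_k=0$, one function is accurate on every possible $T$, so the number is zero.) Hence, for $t>N/2$,

$$\Pr(|G'_k(x_t)-f(x_t)|>\gamma_k)\lesssim\frac{\lambda^2S\varepsilon}{\gamma_kN}.\tag{12}$$

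*Fine descriptions.* Fix $\tau$ with $N/2\le\tau\le N-1-s$, and let $h=h_\tau$. For each fine $k$, apply Lemma 7 with $\gamma=\gamma_k/8$ to the set of all positions where $|f-h|\le\gamma_k$. Call the result $G_k$. If this set is empty, use a code that repeats a fixed position with the label given by $Q_{w_k}\circ h$.

Given $h$, each coded label has at most $2+2\gamma_k/w_k$ possible values, and $\gamma_k\le32\sigma$. Recall also that $\gamma_jJ_j$ is nondecreasing. By (9) and (10), the conditional entropy of $(G_{k_0},\dots,G_k)$ given $\mathcal H_\tau$ is

$$O\Big(\lambda^2\sum_{j=k_0}^kd_j\Big)=O(\lambda^4S\varepsilon\,\gamma_kJ_k).\tag{13}$$

*Decrease of the error.* For $\tau\le t<\tau+s$, apply Lemma 9 conditionally on $\mathcal H_t$, with

$$U=(f-h)(x_{t+1}),\qquad g_k=(G_k-h)(x_{t+1}),\qquad g'_k=(G'_k-h)(x_{t+1}).$$

Take expectations, and average over these $s$ values of $t$. The expectation of $R$ is $r_\tau$, and that of $R^*$ is $r_t\ge r_{\tau+s}$.

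For any finitely valued random variable $A$, the chain rule bounds $\sum_{t=\tau}^{\tau+s-1}I(A;y_{t+1}\mid\mathcal H_t)$ by the conditional entropy of $A$ given $\mathcal H_\tau$. Thus (11) and (12) show that the coarse sum in Lemma 9 has average $O(\lambda^3S\varepsilon/s)$. By (13), the fine sum, with its factor $L$, has average $O(\lambda^6S\varepsilon/s)$. Both are $O(\varepsilon)$. So there is an absolute constant $C_2$ with $r_\tau\le C_0(r_\tau-r_{\tau+s})+C_2\varepsilon$, that is,

$$r_{\tau+s}-C_2\varepsilon\le(1-1/C_0)(r_\tau-C_2\varepsilon).$$

Applying this $\rho$ times, starting from $\tau=N/2$, gives $r_{N-1}\le(C_2+1)\varepsilon$.

*The algorithm.* The number $r_{N-1}$ is the Bayes risk of predicting $f$ at a uniformly chosen position of the pool from the noisy labels at the others. Our bound holds for every prior on $F_0$. By the minimax theorem for a finite parameter set, one rule has risk $O(\varepsilon)$ for every $f\in F_0$.

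Choose $F_0$ so that every $f\in F$ is within $\varepsilon\min(1,\sigma/N)$ of a member of $F_0$ throughout the pool. By (2), passing to that member changes the probability of any event by at most $\varepsilon$. The rule, whose predictions we may take in $[0,1]$, therefore has risk $O(\varepsilon)$ for all $f\in F$. Fix such a rule for each pool.

Given $N-1$ examples, the algorithm predicts at $x$ by inserting $x$ at a uniformly random place among the sample points and applying the rule for the resulting pool. When $x$ has distribution $P$, the pool has distribution $P^N$ and is independent of the place of insertion. So the expected error is $O(\varepsilon)$. ∎

*Proof (of Theorem 5).* The lower bound follows from Theorem 6. For the upper bound, run the algorithm of Theorem 11 on $v=\lceil32\ln(2/\delta)\rceil$ independent samples, and return the pointwise median of the hypotheses.

By Markov's inequality, each run has error $O(\varepsilon)$ with probability at least $7/8$. Call such runs successful. By Hoeffding's inequality, at least $3v/4$ runs are successful with probability greater than $1-\delta$. In that event, at each point at least $v/4$ successful hypotheses are no closer to $f$ than the median is. The error of the median is then at most $4/v$ times the sum of the errors of the successful runs, which is $O(\varepsilon)$. ∎

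## 5. COMPARISON WITH FAT-SHATTERING

In this section, we relate the two shattering functions and identify cases in which Theorem 5 can be expressed through fat-shattering. Recall that $x_1,\dots,x_d$ are $\gamma$-shattered if there is an $r\in\mathbb R^d$ such that, for each $\xi\in\{-1,1\}^d$, some $f\in F$ has $\xi_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The supremum of such $d$ is $\operatorname{fat}_F(\gamma)$.

We use the covering bound of Alon, Ben-David, Cesa-Bianchi, and Haussler.

**THEOREM 12** [2]. *For $0<\gamma<1$, the restriction of $F$ to any $n$ points has a $\gamma$-cover in the maximum norm whose size has logarithm $O((1+\operatorname{fat}_F(\gamma/4))\ln^2(2n/\gamma))$.*

**THEOREM 13.** *Let $0<\gamma\le1$, $0<\alpha<1$, and $d\ge2$.*

(a) *If $\alpha\le\gamma/8$ and $\operatorname{tw}_F(\gamma,\alpha)\ge d$, then $d\lesssim(1+\operatorname{fat}_F(\gamma/32))\ln^2(2d/\gamma)$.*

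(b) *If $\operatorname{fat}_F(\gamma)\ge d$, then $d\lesssim\ln d\,\ln(2d/\alpha)\sum_{j\ge0}\operatorname{tw}_F(2^{j-1}\gamma,\alpha)$.*

(c) *If $F$ is convex, then $\operatorname{tw}_F(\gamma,0)\ge\operatorname{fat}_F(\gamma/2)$.*

*Proof.* (a) Take a $\gamma/8$-cover, of size $e^\Lambda$, on $d$ points that are $(\gamma,\alpha)$-shattered. Draw $f$ uniformly from the list, and add independent noise, uniform on $[-\gamma/8,\gamma/8]$, to its $d$ values. Reveal $\lfloor d/2\rfloor$ of these labels, chosen at random, and select a cover element within $\gamma/4$ of all the revealed labels. As in the proof of (12), the expected number of labels that it misses by more than $\gamma/4$ is $O(1+\Lambda)$. At the other points it is within $3\gamma/8$ of $f$.

For twins at a hidden index, the distributions of the revealed labels differ by at most $4\alpha/\gamma\le1/2$ on any event. As in the proof of Theorem 6, the expected number of errors of size at least $\gamma/2$ is then at least $d/32$. So $d\lesssim1+\Lambda$, and Theorem 12 applies.

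(b) We may assume that every term of the sum is at most $d$. Take the $\gamma$-shattered points as the pool, and apply Lemma 7 at the scales $2^{j-1}\gamma$ in decreasing order, starting from the zero function. This describes each of the $2^d$ shattering functions to accuracy $\gamma/2$, so their codes are distinct. A code has $O(\ln d)\sum_j\operatorname{tw}_F(2^{j-1}\gamma,\alpha)$ entries, each with $O(d^2/\alpha)$ possible values.

(c) Suppose $d$ points are $\gamma/2$-shattered around $r$. For each $v\in\mathbb R^d$, some shattering function has $\sum_iv_i(f(x_i)-r_i)\ge\|v\|_1\gamma/2$. By separation, the convex hull of their restrictions contains $r+[-\gamma/2,\gamma/2]^d$. The vertices of this cube form the required list. ∎

Two consequences follow, with the same qualifications as Theorem 5. For convex classes, (a) and (c) show that $\operatorname{tw}_F$ can be replaced by $\operatorname{fat}_F$ at every noise level. For example, if $\operatorname{fat}_F(\gamma)$ is of order $\gamma^{-\theta}$ and $H(\gamma)$ is of order $\min(1,(\gamma/\sigma)^\kappa)$, the sample complexity is

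$$\varepsilon^{-\max(\theta,1)}+\sigma^\kappa\varepsilon^{-\theta-\kappa}.$$

For uniform noise, the weight $\gamma/H(\gamma)$ is nondecreasing. So (a) and (b) allow the same replacement for every class, at the price of logarithms of $1/\sigma$. With uniform noise of fixed variance, the sample complexity of every class is therefore $\operatorname{fat}_F(\varepsilon)/\varepsilon$.

## 6. DISCUSSION

Definition 4 differs from fat-shattering in two ways: it bounds the gap from above, and it has a precision parameter. The following examples show the purpose of each.

**EXAMPLE.** Let $X$ have $d\ge2$ points. The classes $\{0,1\}^X$ and $[0,1]^X$ have the same fat-shattering function. For $\alpha<\gamma\le1$, the second has $\operatorname{tw}(\gamma,\alpha)=d$, while the first has $\operatorname{tw}(\gamma,\alpha)=0$ when $\gamma<1/16$. With gaussian noise of unit variance, $S$ is of order $d/\varepsilon$ for the first class and $d/\varepsilon^2$ for the second. So the fat-shattering function does not determine even the exponent of $\varepsilon$.

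**EXAMPLE.** Let $F_d$ be the class from [8, Section 6] of functions on $\{0,\dots,d-1\}$ of the form

$$f_\xi(j)=\tfrac34\xi_j+\tfrac18\sum_{k=0}^{d-1}\xi_k2^{-k},\qquad\xi\in\{0,1\}^d.$$

It has $\operatorname{fat}_{F_d}(1/4)=d$. Changing a bit $\xi_i$ with $i\ge\log_2(d/\alpha)$ produces a twin at $i$, so $\operatorname{tw}_{F_d}(1/2,\alpha)\ge d-\lceil\log_2(d/\alpha)\rceil$ for $\alpha<1$. Distinct functions differ by at least $2^{-d-2}$ at every point, so $\operatorname{tw}_{F_d}(\gamma,\alpha)\le1$ once $\alpha<2^{-d-2}$. The twin-shattering function thus records the collapse of the sample complexity at small noise that was observed in [8].

Theorem 5 leaves room for improvement. We have not tried to reduce the power of the logarithm, and we expect that the dependence on $\delta$ can be made additive. The two bounds refer to accuracies that differ by a constant factor, which matters for classes whose shattering function grows very quickly. The algorithm uses knowledge of $D$, and it is obtained from the minimax theorem, so it gives no efficient procedure.

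Log-concavity enters only through Lemmas 2 and 8 and Inequality (2). It would be interesting to treat noise with several widely separated scales, such as a mixture of a very narrow and a very wide gaussian. A learner could then combine a few precise labels with many rough ones, and a single precision parameter may no longer suffice.
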